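# On finite preview in linear-quadratic control without uniform controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-preview approximation of the infinite-horizon linear-quadratic regulator is studied for plants that are not uniformly controllable. The state matrix is constant and non-singular, the weights are constant and positive definite, and the input matrices are i.i.d. on a finite, jointly controllable set. Let $r_T$ be the best mean-square growth rate achievable with $T$ steps of preview, over all policies. Its convergence is governed by an integer $\mu$, defined by rank conditions on a lifted model. If $\mu=0$, the convergence is exponential. Otherwise, $r_T/r_\infty-1\sim\mu\log T/T$. In the second case, scale the state matrix so that $r_\infty=e^{-\varepsilon}$, with $\varepsilon$ small. The least preview giving finite expected performance loss is then asymptotic to $\mu\varepsilon^{-1}\log\varepsilon^{-1}$, and the least loss decays with exponent exactly $\varepsilon$. The Riccati recursion, by contrast, contracts at a rate that is uniform in small $\varepsilon$.

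## I. Introduction

This paper concerns the regulator problem
$$
\min_u\ J(\xi,u):=\sum_{k=0}^\infty x_k'Qx_k+u_k'Ru_k,\qquad x_{k+1}=Ax_k+B_ku_k,\quad x_0=\xi, \tag{1}
$$
when the controller learns the input matrices only $T$ steps ahead.

For general time-varying data, Sun and Cantoni [1] construct a stabilizing receding-horizon policy whose performance loss decays at least as fast as a lifted Riccati operator contracts. Their central hypothesis is that every window of some fixed length is controllable. This excludes, for example, an actuator subject to random outages. The underlying contraction theory [2], [3] does not need such uniformity, and [3] was developed for random coefficients. It is therefore natural to ask how much of [1] survives without it.

The question is answered here for constant non-singular $A$, positive definite $Q$ and $R$, and i.i.d. finitely-valued $B_k$ that are jointly but not uniformly controllable. Let $r_T$ be the best growth rate of $\mathbb E(|x_k|^2+|u_k|^2)$ with preview $T$. Whenever $r_\infty<1$, sufficiently long preview still gives exponentially small expected loss. However, neither the preview needed nor the decay rate is determined by contraction. The main result identifies an integer $\mu$ for which, when $A$ is diagonalizable,
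$$
(r_T/r_\infty)^T\asymp(T/\log T)^\mu .
$$
For other $A$, this holds up to a power of $\log T$. For $\mu\ge1$, the exact decay rate of the least expected loss is also found near the threshold $r_\infty=1$. The lower bounds cover nonlinear policies with memory, so no choice of terminal penalty avoids them.

Geometric convergence in the horizon is known for uniformly controllable time-varying plants [1], [4], for stationary plants [5], and for preview of disturbances [6]. For single-input plants with outages, the threshold without advance knowledge is given in [7]. The threshold with infinite preview is known in its dual filtering form [8]–[10], including the role of roots of unity [9]. The formula for $r_\infty$ obtained below is a version of those results and is not claimed as new.

The closest work on the intermediate case is [11], where advance knowledge of outages is found to change the critical outage probability, and [12], on estimators with a finite loss history. No rate of convergence between the two thresholds appears to have been established. The use of zeros of linear recurrences to study controllability under data losses follows [13].

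Section II introduces the lifted model and the index $\mu$. A policy is analyzed in Section III, and the matching lower bound is proved in Section IV. Sections V and VI treat performance loss and preview length. Section VII concludes.

### A. Preliminaries

*Notation.* The transpose of $M$ is $M'$, its range is $\operatorname{im}M$, and $[i:j]$ is an interval of integers. The positive constants $c,C$ depend only on the problem data and may change between occurrences. Constants $c_L,C_L$ may also depend on $L$.

**Assumption 1.** The matrix $A\in\mathbb R^{n\times n}$ is non-singular, $Q$ and $R$ are positive definite, and the $B_k$ are i.i.d. with finite support $\mathcal B\subset\mathbb R^{n\times m}$.

A word $(B_0,\dots,B_{j-1})$ is *controllable* if $[A^{j-1}B_0\ \cdots\ B_{j-1}]$ has rank $n$.

**Assumption 2.** Some word $w$ over $\mathcal B$ is controllable, but there are uncontrollable words of every length.

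Both assumptions hold throughout. If all words of some length were controllable, [1] would apply instead.

**Definition 1.** A policy has *preview* $T\in\mathbb N\cup\{\infty\}$ if $u_k$ is a measurable function of $B_0,\dots,B_{k+T-1}$, which may depend on $\xi$. With infima taken over such policies,
$$
r_T:=\inf\ \sup_\xi\ \limsup_{k\to\infty}\big(\mathbb E(|x_k|^2+|u_k|^2)\big)^{1/k}.
$$
Let $V(\xi)$ be the optimal cost in (1) for the realized data. When $r_\infty<1$, the least expected *performance loss* is
$$
\beta_T:=\sup_{|\xi|=1}\ \inf\ \mathbb E\big(J(\xi,u)-V(\xi)\big).
$$

For finite $\Omega\subset\mathbb C\setminus\{0\}$, let $\mathcal F(\Omega,D)$ be the space of functions $f(t)=\sum_{\omega\in\Omega}P_\omega(t)\omega^t$ on $\mathbb Z$, where each $P_\omega$ is a polynomial of degree at most $D$. The first lemma below is Schmidt's theorem [14]. The second is proved in the Appendix.

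**Lemma 1.** If no ratio of distinct elements of $\Omega$ is a root of unity, then the number of integer zeros of a non-zero $f\in\mathcal F(\Omega,D)$ is bounded in terms of $|\Omega|(D+1)$ alone.

**Lemma 2.** Let $\Omega$ lie on the unit circle. There are $c>0$ and $\ell_0\in\mathbb N$, depending only on $\Omega$ and $D$, such that
$$
\sum_{t=a}^{a+\ell-1}|f(t)|^2\ \ge\ c\,\ell\,(\ell/H)^{2D}|f(s)|^2
$$
whenever $f\in\mathcal F(\Omega,D)$, $H\ge\ell\ge\ell_0$, and $|s-a|\le H$.

## II. A lifted model and its blocking index

The dynamics are lifted as in [1], with the lifting length chosen to remove roots of unity. The phases $z/|z|$ of the eigenvalues of $A$ generate a finitely generated multiplicative group. This group contains finitely many roots of unity. Let $d$ be their number, and put $\Phi:=A^d$.

The only root of unity in the group generated by the eigenvalues of $\Phi$ is then $1$. By Lemma 1, there is $Z\in\mathbb N$ with the following property.

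> **(Z)** A polynomial of degree at most $n$ in the entries of $\Phi^{-t}$ vanishes either for all $t\in\mathbb Z$ or for at most $Z$ of them.

Call the elements of $\Sigma:=\mathcal B^d$ *modes*, and let $\pi$ be their distribution. Let $\Gamma_\sigma$ be the controllability matrix of the word $\sigma$. With $\tilde x_t:=x_{dt}$ and stacked inputs $\tilde u_t$,
$$
\tilde x_{t+1}=\Phi\tilde x_t+\Gamma_{\sigma_t}\tilde u_t,
$$
where the $\sigma_t$ are i.i.d. Define $\tilde r_L$ for this model as in Definition 1. Comparing the information available in the two models gives, for $T\ge d$,
$$
\tilde r_{\lceil T/d\rceil+1}\ \le\ r_T^d\ \le\ \tilde r_{\lfloor T/d\rfloor}. \tag{2}
$$

A collection of pairs $(\sigma,t)$ *spans* a quotient space of $\mathbb R^n$ if the subspaces $\operatorname{im}\Phi^{-t-1}\Gamma_\sigma$ generate that quotient. A window of time spans it if its pairs $(\sigma_t,t)$ do. All quotients below are by $\Phi$-invariant subspaces, so spanning is invariant under time shifts.

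Let $\Lambda$ be the set of moduli of eigenvalues of $\Phi$, and let $E_\lambda$ be the real spectral subspace for $\lambda\in\Lambda$. For $S\subseteq\Sigma$, let $\mathcal C_S$ be the smallest $\Phi$-invariant subspace containing $\operatorname{im}\Gamma_\sigma$ for all $\sigma\in S$. Define
$$
F_\lambda:=\mathbb R^n\Big/\sum_{\lambda'<\lambda}E_{\lambda'},\qquad
W_{\lambda,S}:=\mathbb R^n\Big/\Big(\mathcal C_S+\sum_{\lambda'\ne\lambda}E_{\lambda'}\Big).
$$
Since $\mathcal C_S$ is invariant, $W_{\lambda,S}\neq\{0\}$ exactly when $E_\lambda\not\subseteq\mathcal C_S$.

**Definition 2.** Let
$$
\bar r:=\max\{\lambda^2\pi(S)\ :\ W_{\lambda,S}\ne\{0\}\},
$$
and call the maximizing pairs $(\lambda,S)$ *critical*. Given a critical pair, a list $\alpha_0,\dots,\alpha_{j-1}\in\Sigma\setminus S$ is *blocking* if no choice of integers $t_i$ makes the pairs $(\alpha_i,t_i)$ span $W_{\lambda,S}$. Repetitions are allowed. The *blocking index* $\mu$ is the greatest length of a blocking list, over all critical pairs.

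**Remark 1.** If $(\lambda,S)$ is critical and $\sigma\notin S$, then $W_{\lambda,S\cup\{\sigma\}}=\{0\}$. So $\sigma$ can be timed to enlarge any proper subspace of $W_{\lambda,S}$. Hence $0\le\mu\le n-1$.

The *frequent set* of a window is the set of modes that occur in it more than $Z$ times. At most $Y:=Z|\Sigma|$ positions of the window carry other modes.

**Lemma 3.** The number $\bar r$ is positive. If a window with frequent set $S$ does not span $F_\lambda$, then $\lambda^2\pi(S)\le\bar r$. In the case of equality, $(\lambda,S)$ is critical and the window does not span $W_{\lambda,S}$.

*Proof.* Take a non-zero linear functional $\phi$ on $F_\lambda$ that annihilates $\Phi^{-t-1}\Gamma_{\sigma_t}$ throughout the window. By (Z), it annihilates $\mathcal C_S$. If $\phi$ is non-zero on $E_{\lambda'}$, then $\lambda'\ge\lambda$ and $W_{\lambda',S}\ne\{0\}$. Thus
$$
\lambda^2\pi(S)\le\lambda'^2\pi(S)\le\bar r .
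$$
Apply this with $\lambda=\min\Lambda$ and an uncontrollable window longer than $Y$, which exists by Assumption 2. Its frequent set is non-empty, so $\bar r>0$. Finally, equality forces $\lambda'=\lambda$, so that $\phi$ defines a non-zero functional on $W_{\lambda,S}$. ∎

## III. A finite-preview policy

The policy of this section waits for a spanning window and then acts. The next lemma bounds the waiting time.

**Lemma 4.** Let $\tau_\lambda$ be the least $t>L$ such that $[t-L-1:t-1]$ spans $F_\lambda$. For all large $L$ there is $\zeta_L\ge1$ such that
$$
\lambda^{2t}\,\mathbb P(\tau_\lambda>t)\le C_L(\bar r\zeta_L)^t\qquad(\lambda\in\Lambda,\ t\ge0).
$$
Here $\zeta_L\le1+Ce^{-cL}$ if $\mu=0$, and $\zeta_L^L\le C(L/\log L)^\mu$ if $\mu\ge1$.

*Proof.* Define the weight of a word of length $q$ to be its probability times $(\lambda^2/\bar r)^q$. Weights multiply under concatenation. For $t>L$, the task is to bound the total weight of the words of length $t$ in which no window of length $L+1$ spans $F_\lambda$.

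*Step 1: decomposition.* In such a word, let $S_i$ be the frequent set of $[i:i+L-1]$. Call this window *light* if $\lambda^2\pi(S_i)<\bar r$. The words of length $L$ with frequent set $S$ have total probability at most $(L+1)^Y\pi(S)^{L-Y}$. So all possible light windows together have weight at most $Ce^{-cL}$.

Suppose that the windows at $i$ and $i+1$ are not light. Lemma 3, applied to $[i:i+L]$, gives
$$
\pi(S_i\cup S_{i+1})\le\bar r/\lambda^2=\pi(S_i)=\pi(S_{i+1}).
$$
Therefore $S_i=S_{i+1}$.

Scan the word from the left, cut out the first light window, and resume after it. This divides the word into $j$ light windows, $j+1$ possibly empty *segments*, and a remainder shorter than $L$. All windows of length $L$ that start in a given segment have the same frequent set $S$, and $(\lambda,S)$ is critical.

Call the letters of a segment that lie outside $S$ its *entries*. By Lemma 3, the entries within any $L$ consecutive positions number at most $Y$ and do not span $W_{\lambda,S}$.

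*Step 2: weight of the segments.* It is claimed that the possible segments of length $q$ have total weight at most $CL^\mu z^q$. Here $z=1$ if $\mu=0$, and $1\le z^L\le C(L/\log L)^\mu$ otherwise. It suffices to treat one set $S$.

If $\mu=0$, a single entry would span $W_{\lambda,S}$. So the segment lies in $S^q$, which has weight one.

Let $\mu\ge1$. No list $\alpha$ of $\mu+1$ modes outside $S$ is blocking. For each such list, fix a minor $\Delta_\alpha(t_0,\dots,t_\mu)\not\equiv0$ whose non-vanishing implies that the pairs $(\alpha_i,t_i)$ span $W_{\lambda,S}$.

Call an entry at position $s$ *exceptional* if
$$
\Delta_\alpha(t_0,\dots,t_{i-1},\,\cdot\,)\not\equiv0
\quad\text{and}\quad
\Delta_\alpha(t_0,\dots,t_{i-1},s,\,\cdot\,)\equiv0
$$
for some $\alpha$, some $i\in[0:\mu]$, and some positions $t_0,\dots,t_{i-1}$ among the $Y$ preceding entries. Otherwise call it *regular*. By (Z), given the earlier entries, at most $C$ positions make the next entry exceptional.

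No $L$ consecutive positions contain $\mu+1$ regular entries. Indeed, substituting their positions one at a time into the corresponding minor would give a non-zero value, and they would span $W_{\lambda,S}$. The regular positions therefore split into $\mu$ sets, each with gaps at least $L$.

The number $a_q$ of subsets of $[0:q-1]$ with such gaps satisfies $a_q=a_{q-1}+a_{q-L}$, where $a_q=1$ for $q\le0$. Put $\eta:=(2L/\log L)^{1/L}$. Then $\eta^L-\eta^{L-1}\to2$, so $a_q\le\eta^{q+L}$ for large $L$, by induction.

A segment has at most $Y(q/L+1)$ entries. Once the regular positions are given, the entries are determined by recording, in order, each mode, its type, and one of $C$ positions if it is exceptional. For a fixed choice of $b$ entries, the fillings from $S$ have total weight at most $\pi(S)^{-b}$. The total weight is thus at most $C^{q/L+1}\eta^{\mu(q+L)}$, which proves the claim.

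*Step 3: summation.* The $j$ light windows can be placed in at most $\binom tj$ ways. The weight to be bounded is therefore at most
$$
C_L\,z^t\sum_j\binom tj(CL^\mu e^{-cL})^j=C_L\big(z(1+CL^\mu e^{-cL})\big)^t .
$$
Take $\zeta_L:=z(1+CL^\mu e^{-cL})$. ∎

**Lemma 5.** For all large $L$, some lifted policy with preview $L+1$ satisfies
$$
\mathbb E(|\tilde x_t|^2+|\tilde u_t|^2)\le C_L(1+t)^C(\bar r\zeta_L)^t|\xi|^2 .
$$
In particular, $\tilde r_{L+1}\le\bar r\zeta_L$.

*Proof.* Order $\Lambda$ as $\lambda_1>\lambda_2>\cdots$. Phase $i$ begins with the state in $\sum_{\lambda\le\lambda_i}E_\lambda$. The input is zero until the previewed window spans $F_{\lambda_i}$. Over that window, the policy applies the least-norm input that brings the state to zero in $F_{\lambda_i}$, and the phase ends. After the last phase, the state and input are zero.

The end of a phase depends only on the modes within it. So the phase lengths are independent and distributed as the $\tau_{\lambda_i}$. There are finitely many windows, so each intervention amplifies the state by at most $C_L$.

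Suppose that time $t$ lies in phase $i$, and that $t_1,\dots,t_i$ steps have been spent in the phases so far. Then
$$
|\tilde x_t|^2+|\tilde u_t|^2\le C_L(1+t)^{2n^2}|\xi|^2\prod_{j\le i}\lambda_j^{2t_j}.
$$
This event has probability at most $\prod_{j\le i}\mathbb P(\tau_{\lambda_j}\ge t_j)$. Apply Lemma 4, and sum over the at most $n(1+t)^n$ possibilities. ∎

## IV. A lower bound for all policies

A policy could try to improve on Lemma 5 by making partial corrections before a spanning window appears. The benefit of such corrections is limited by an invariant of the dynamics.

Fix a critical pair $(\lambda,S)$ attaining $\mu$, and choose coordinates on $W:=W_{\lambda,S}$. Write $\lambda U$ and $\bar\Gamma_\sigma$ for the maps induced by $\Phi$ and $\Gamma_\sigma$. The eigenvalues of $U$ have modulus one. Let $G_\sigma(t):=U^{-t-1}\bar\Gamma_\sigma$, and let $y_t$ be the image of $\Phi^{-t}\tilde x_t$ in $W$. Then
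$$
y_{t+1}=y_t+\lambda^{-t-1}G_{\sigma_t}(t)\tilde u_t,\qquad
|\tilde x_t|\ge c(1+t)^{-n}\lambda^t|y_t|, \tag{3}
$$
and $G_\sigma=0$ for $\sigma\in S$.

Suppose that $\mu\ge1$, and fix a blocking list $\alpha_0,\dots,\alpha_{\mu-1}$. For $\mathbf t\in\mathbb Z^\mu$, put
$$
M(\mathbf t):=[G_{\alpha_0}(t_0)\ \cdots\ G_{\alpha_{\mu-1}}(t_{\mu-1})],\qquad
\kappa:=\max_{\mathbf t}\operatorname{rank}M(\mathbf t)<\dim W .
$$
Let $\Psi(y;\mathbf t)$ be the sum of the squares of the minors of order $\kappa+1$ of $[y\ \ M(\mathbf t)]$. Since $M(\mathbf t)$ has rank at most $\kappa$,
$$
\Psi(y+M(\mathbf t)v;\mathbf t)=\Psi(y;\mathbf t),\qquad
\Psi(y;\mathbf t)\le C(1+|\mathbf t|)^C|y|^2 \tag{4}
$$
for all $y$ and $v$.

As a function of any one $t_i$, each of these minors belongs to a fixed space $\mathcal F(\Omega,D)$, with $\Omega$ on the unit circle. If $A$ is diagonalizable, one can take $D=0$.

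**Lemma 6.** If $\mu\ge1$, then for all large $L$,
$$
(\tilde r_L/\bar r)^L\ge c\,\big(L/(\log L)^{2D+1}\big)^\mu .
$$

*Proof.* Fix any lifted policy with preview $L$. Let
$$
\ell:=\lceil L/\log L\rceil,\qquad h:=\lceil(L+\ell)/\mu\rceil .
$$
For large $L$, $\ell_0\le\ell\le h$. Divide time into cells $[jh:(j+1)h-1]$. Call cell $j$ *good* if it carries the mode $\alpha_{j\bmod\mu}$ at one position $t_j$ among its first $\ell$, and modes from $S$ elsewhere.

Let $\mathcal E_j$ be the event that cells $0,\dots,j+\mu-1$ are good. On this event, let $\mathbf t^j$ consist of $t_j,\dots,t_{j+\mu-1}$, with $t_i$ in slot $i\bmod\mu$. Put $\Psi_j:=\Psi(y_{jh};\mathbf t^j)$ on $\mathcal E_j$, and $\Psi_j:=0$ otherwise.

Condition on the modes before time $(j+\mu)h$, and suppose that $\mathcal E_j$ holds. By (3) and (4),
$$
y_{(j+1)h}=y_{t_j+1},\qquad \Psi(y_{(j+1)h};\mathbf t^j)=\Psi_j .
$$
Moreover, $t_j+L-1<(j+\mu)h$. So $y_{(j+1)h}$ is fixed by the conditioning.

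Now $\mathbf t^{j+1}$ is obtained from $\mathbf t^j$ by replacing $t_j$ with $t_{j+\mu}$. Cell $j+\mu$ is good, with any one prescribed value of $t_{j+\mu}$, with probability at least $c\,\pi(S)^h$. Apply Lemma 2 to each minor, with $s=t_j$, $a=(j+\mu)h$ and $H=\mu h$. This gives
$$
\mathbb E\Psi_{j+1}\ge c\,\pi(S)^h\,\ell\,(\ell/L)^{2D}\ \mathbb E\Psi_j . \tag{5}
$$

By Lemma 2, a non-zero minor of $M$ cannot vanish on a product of intervals of length $\ell$. So $M(\mathbf t^0)$ has rank $\kappa$ with positive probability, and $\mathbb E\Psi_0>0$ for some $\xi$. For this $\xi$, (3) and (4) give
$$
\mathbb E|\tilde x_{jh}|^2\ge c_L(1+j)^{-C}\lambda^{2jh}\,\mathbb E\Psi_j .
$$
Together with (5), this shows that $(\tilde r_L/\bar r)^h\ge cL/(\log L)^{2D+1}$. Raising both sides to the power $L/h=\mu-O(1/\log L)$ completes the proof. ∎

**Theorem 1.** Under Assumptions 1 and 2, $r_\infty=\bar r^{1/d}>0$, and the following hold for all large $T$.

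(i) If $\mu=0$, then $1\le r_T/r_\infty\le1+Ce^{-cT}$.

(ii) If $\mu\ge1$, there is a constant $b\ge1$ such that
$$
c\Big(\frac{T}{(\log T)^{b}}\Big)^{\mu}\ \le\ \Big(\frac{r_T}{r_\infty}\Big)^{T}\ \le\ C\Big(\frac{T}{\log T}\Big)^{\mu}.
$$
If $A$ is diagonalizable, one can take $b=1$.

*Proof.* The first $t$ modes all lie in $S$ with probability $\pi(S)^t$. On this event $y_t=y_0$, whatever the input. So (3) gives $r_\infty^d\ge\bar r$.

Conversely, $r_\infty\le r_T$, and $\zeta_L\to1$. Thus (2) and Lemma 5 give $r_\infty^d\le\bar r$.

The remaining bounds follow from (2) and Lemmas 4–6, with $b=2D+1$. In each application, $L$ differs from $T/d$ by at most two, which affects only the constants. ∎

## V. Performance loss

Let the controllable word $w$ in Assumption 2 have length $d_0$ and probability $p_w$. Choose $\gamma>1$ such that every state $x$ can be brought to zero along $w$ at cost at most $\gamma\,x'Qx$. Put
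$$
\theta:=(1-p_w/\gamma)^{1/d_0}\in(0,1).
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $r_\infty<1$.

(i) The least loss satisfies $\limsup_{T\to\infty}\beta_T^{1/T}\le\max\{r_\infty,\theta\}$.

(ii) If $\mu\ge1$, and $\mu$ is attained by a critical pair with $\lambda>1$, then $\beta_T\ge T^{-C}r_\infty^T$ for all large $T$.

*Proof of (i).* Fix $r\in(r_\infty,1)$. Constants in this part may depend on $r$. By Lemma 5, there is a *fallback* policy with finite preview $T_0$ whose stage costs $g_k$ satisfy $\mathbb Eg_k\le Cr^k|\xi|^2$.

For $T\ge T_0$, first apply the inputs that are optimal over $[0:T-1]$ with terminal penalty $x_T'Qx_T$. Then start the fallback policy from $x_T$. Let $v_k$ be the remaining cost at time $k$ in the finite-horizon problem. Since $v_0\le V(\xi)$, and $x_T$ is independent of $B_T,B_{T+1},\dots$, the expected loss is at most $C\,\mathbb Ev_T$.

The sequence $v_k$ is non-increasing. If $w$ occupies $[k:k+d_0-1]\subseteq[0:T-1]$, then $v_k\le\gamma x_k'Qx_k$. In that case $v_{k+1}\le(1-1/\gamma)v_k$, as in the usual relaxed dynamic programming estimate [15]. Let $N$ count the occurrences of $w$ in $[0:T-1]$ that start at multiples of $d_0$. Comparison with the fallback policy started at time zero gives
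$$
v_T\le(1-1/\gamma)^Nv_0\le(1-1/\gamma)^N\sum_{k=0}^Tg_k .
$$
In the $k$-th term, retain only the occurrences starting at or after $k+T_0$. These are independent of $g_k$. Hence
$$
\mathbb Ev_T\le C|\xi|^2\sum_{k=0}^Tr^k\theta^{T-k}.
$$
Letting $r\downarrow r_\infty$ proves (i).

*Proof of (ii).* Use the notation of Section IV, and fix any lifted policy with preview $L=\lceil T/d\rceil+1$.

*Choice of data.* Appending $\alpha_0$ to the blocking list gives a list that is not blocking. So some minor $\Delta(\mathbf t,s)$ of order $\dim W$ of $[M(\mathbf t)\ \ G_{\alpha_0}(s)]$ is not identically zero. Property (Z) applies to these minors, since rescaling columns does not change their zeros.

Choosing one coordinate at a time, fix $0\le t_0<\dots<t_{\mu-1}$ such that $\operatorname{rank}M(\mathbf t)=\kappa$ and $\Delta:=\Delta(\mathbf t,\cdot)\not\equiv0$. Fix a unit vector $\xi$ with $\Psi(y_0;\mathbf t)>0$. These choices do not depend on $L$.

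Let $w_S$ be the word that repeats each mode of $S$ for $n$ consecutive steps. Inputs along $w_S$ can add any vector of $\mathcal C_S$ to the state. Put $a:=t_{\mu-1}+L$. Before time $a$, prescribe the mode $\alpha_i$ at each $t_i$, the word $w_S$ immediately after $t_{\mu-1}$, and modes from $S$ elsewhere. This event has probability at least $c\,\pi(S)^L$.

Condition on any such initial word. It determines $y:=y_{t_{\mu-1}+1}$, and $\Psi(y;\mathbf t)=\Psi(y_0;\mathbf t)$ by (4). So some minor $f(s)$ of order $\kappa+1$ of $[y\ \ M(s,t_1,\dots,t_{\mu-1})]$ has $|f(t_0)|\ge c$. Thus $\|f\|\ge c$, in a fixed norm on $\mathcal F(\Omega,D)$. Put $\hat f:=f/\|f\|$.

Since $\Delta$ has finitely many zeros, multiplication by $\Delta$ is injective on this finite-dimensional space. Take $\ell_0$ from Lemma 2 for a space containing the products. Then $|\Delta\hat f|\ge c$ somewhere on $[0:\ell_0-1]$. By Lemma 2, $|\Delta(s)\hat f(s)|\ge L^{-C}$ for some $s\in[a:a+\ell_0-1]$. Each factor is at most $L^C$ there, so
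$$
|\Delta(s)|\ge L^{-C},\qquad |f(s)|\ge L^{-C}. \tag{6}
$$

Continue with modes from $S$ until the mode $\alpha_0$ occurs at time $s$. Follow it by $w_S$, then by $K\le L$ modes from $S$, and finally by $w$. The whole event has probability at least $c\,\pi(S)^{L+K}$.

*Cost of the policy.* By (4) and (6), $|y_{s+1}|\ge L^{-C}$, whatever input is used at time $s$. This vector does not change until $w$ begins. By (3),
$$
J(\xi,u)\ge L^{-C}\lambda^{2L+2K}. \tag{7}
$$

*Optimal cost.* By (6) and Cramer's rule, a controller that knows $s$ can make $y_{s+1}=0$. It needs inputs of size at most $L^C$ at the times $t_i$, and at most $L^C\lambda^L$ at time $s$.

Along the first copy of $w_S$, it cancels the components in $E_{\lambda'}$ with $\lambda'>\lambda$. These subspaces lie in $\mathcal C_S$, because $(\lambda,S)$ is critical. Along the second copy, it cancels all components with $\lambda'\ge\lambda$, which is possible because $y_{s+1}=0$. Along $w$, it cancels the rest.

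Let $\lambda_-<\lambda$ be the maximum of $1$ and the elements of $\Lambda$ below $\lambda$. The input just described shows that
$$
V(\xi)\le L^C\lambda^{2L}\lambda_-^{2K}. \tag{8}
$$

The constants in (7) and (8) do not depend on $K$. Take $K=\lceil C_1\log L\rceil$, with $C_1$ so large that the bound in (7) is at least twice that in (8). Since $J-V\ge0$ for every realization,
$$
\mathbb E(J-V)\ge L^{-C}(\lambda^2\pi(S))^L=L^{-C}r_\infty^{dL}.
$$
This proves (ii). ∎

## VI. Preview length near the stability threshold

Replacing $A$ by $aA$, with $a>0$, multiplies every $r_T$ by $a^2$. This follows by rescaling $x_k$ by $a^k$ and $u_k$ by $a^{k+1}$. The lifting length, the critical sets $S$, and $\mu$ are unchanged.

**Corollary 1.** Under Assumptions 1 and 2, scale $A$ so that $r_\infty=e^{-\varepsilon}$. Let $T_\varepsilon$ be the least $T$ with $\beta_T<\infty$.

(i) If $\mu=0$, then $T_\varepsilon=O(\log\varepsilon^{-1})$ as $\varepsilon\downarrow0$.

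(ii) If $\mu\ge1$, then as $\varepsilon\downarrow0$,
$$
T_\varepsilon=\frac\mu\varepsilon\Big(\log\frac1\varepsilon+O\big(\log\log\tfrac1\varepsilon\big)\Big).
$$
For diagonalizable $A$, the error term inside the parentheses is $O(1)$.

(iii) If $\mu\ge1$ and $\varepsilon>0$ is sufficiently small, then $\beta_T^{1/T}\to e^{-\varepsilon}$. The least preview with $\beta_T\le\bar\beta$ is then asymptotic to $\varepsilon^{-1}\log(1/\bar\beta)$ as $\bar\beta\downarrow0$.

*Proof.* The quantity $\delta_T:=\log(r_T/r_\infty)$ is non-increasing in $T$ and independent of $\varepsilon$. If $\delta_T<\varepsilon$, then $r_T<1$, and superposing policies for a basis of initial states gives $\beta_T<\infty$. Conversely, $\beta_T<\infty$ implies $r_T\le1$, that is, $\delta_T\le\varepsilon$.

Parts (i) and (ii) follow by inverting the bounds in Theorem 1. For example, in the diagonalizable case, $T\delta_T=\mu(\log T-\log\log T)+O(1)$.

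For (iii), Assumption 2 gives $\pi(S)<1$ for every critical set $S$. So $\lambda^2=e^{-d\varepsilon}/\pi(S)>1$ for small $\varepsilon$. By continuity, $\gamma$ and $\theta$ can be chosen independently of small $\varepsilon$. Both parts of Theorem 2 then apply, with $\theta<r_\infty$. ∎

**Remark 2.** Each Riccati step is non-expansive in the Riemannian metric. The composition along $w$ is a strict contraction, with a factor that depends continuously on the data [2, Props. 1 and 3, Thm. 1]. The expected Lipschitz constant of $T$ steps is therefore $O(\vartheta^T)$, with $\vartheta<1$ independent of small $\varepsilon$. By Corollary 1(iii), if $\mu\ge1$ and $\varepsilon$ is small, no choice of policies has expected loss $O(\vartheta^T)$. So the link between contraction and loss in [1] does not extend to this setting.

The next corollary specializes the results to actuator outages.

**Corollary 2.** Let $(A,B)$ be a controllable single-input pair, with $A$ non-singular and of spectral radius $\rho>1$. Suppose that no ratio of distinct eigenvalues is a root of unity. Let $\nu$ eigenvalues, counted with multiplicity, have modulus $\rho$. Let $B_k=0$ with probability $p\in(0,1)$, and $B_k=B$ otherwise, independently. Then the critical outage probability $p_T:=\sup\{p:r_T<1\}$ satisfies
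$$
p_T=\rho^{-2}\Big(1-(\nu-1)\frac{\log T}{T}+O\Big(\frac{\log\log T}{T}\Big)\Big).
$$
If $A$ is diagonalizable, then
$$
p_T=\rho^{-2}\Big(1-(\nu-1)\frac{\log T-\log\log T}{T}+O\Big(\frac1T\Big)\Big).
$$

*Proof.* The eigenvalues are non-zero, and distinct eigenvalues have distinct $d$-th powers. So $A$ is a polynomial in $\Phi$, and every pair $(\Phi,A^jB)$ is controllable. Thus $\mathcal C_S=\mathbb R^n$ whenever $S$ contains a mode other than the all-zero word $\mathbf 0$.

The only critical pair is therefore $(\rho^d,\{\mathbf 0\})$. It gives $r_\infty=p\rho^2$ and $\dim W=\nu$. A mode with one non-zero letter has rank one, so $\nu-1$ copies of it form a blocking list. The argument in Remark 1 excludes longer lists. Hence $\mu=\nu-1$.

The constants in Theorem 1 depend on $p$ only through lower bounds on the mode probabilities and the ratios $\lambda^2\pi(S)/\bar r$ for light windows. Here those ratios do not depend on $p$. So Theorem 1 holds uniformly for $p\in[\rho^{-2}/2,\rho^{-2}]$. For larger $p$, $r_T\ge r_\infty>1$. Solving the two bounds for the condition $r_T<1$ gives the result. ∎

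**Remark 3.** Consider a scaled planar rotation with non-real eigenvalues and one actuator subject to outages. If the angle is an irrational fraction of a turn, then $\mu=1$. If it is rational, then $\Phi$ is a multiple of the identity, and Remark 1 gives $\mu=0$. Both cases of Theorem 1 therefore occur densely in this family.

## VII. Conclusion

For a constant non-singular state matrix and i.i.d. finitely-valued input matrices, the price of finite preview without uniform controllability is governed by the blocking index. Finite preview suffices whenever infinite preview gives exponential mean-square decay. When the index is positive, the length required grows as $\mu\varepsilon^{-1}\log\varepsilon^{-1}$ near the threshold, and no policy does better.

The exact power of $\log T$ for non-diagonalizable $A$ is not determined here, nor is the loss exponent far from the threshold. Random state matrices and dependent data also remain open.

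## References

[1] J. Sun and M. Cantoni, "On receding-horizon approximation in time-varying optimal control," arXiv:2305.06010, 2023.

[2] J. Sun and M. Cantoni, "On Riccati contraction in time-varying linear-quadratic control," arXiv:2305.06003, 2023.

[3] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, no. 4, pp. 942–959, 1993.

[4] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," *Adv. Neural Inf. Process. Syst.*, vol. 34, pp. 5174–5185, 2021.

[5] S. Shi, A. Tsiamis, and B. De Schutter, "Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control," arXiv:2301.07876, 2023.

[6] J. Liu, L. Lessard, and P. Seiler, "Stochastic LQR design with disturbance preview," arXiv:2412.06662, 2024.

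[7] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, no. 3, 2005.

[8] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: Tail distribution and critical value," *IEEE Trans. Autom. Control*, vol. 57, no. 3, 2012.

[9] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," in *Proc. American Control Conf.*, 2011.

[10] D. Marelli, T. Sui, E. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," *Automatica*, vol. 99, 2019.

[11] G. Ramnarayan, G. Ranade, and A. Sahai, "Side-information in control and estimation," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

[12] S. C. Smith and P. Seiler, "Estimation with lossy measurements: Jump estimators for jump systems," *IEEE Trans. Autom. Control*, vol. 48, no. 12, 2003.

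[13] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840, 2016.

[14] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, pp. 243–282, 1999.

[15] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

## Appendix

*Proof of Lemma 2.* The space $\mathcal F(\Omega,D)$ is invariant under integer shifts, so take $a=0$. Write
$$
f(t)=\sum_{\omega\in\Omega}\sum_{i=0}^Df_{\omega,i}\,(t/\ell)^i\omega^t .
$$
The normalized Gram matrix of these basis functions on $[0:\ell-1]$ has entries
$$
\frac1\ell\sum_{t=0}^{\ell-1}(t/\ell)^{i+j}(\omega_1\overline{\omega_2})^t .
$$
If $\omega_1=\omega_2$, this tends to $1/(i+j+1)$ as $\ell\to\infty$. Otherwise it is $O(1/\ell)$, by summation by parts. The limit is block diagonal, with positive definite Hilbert matrices as its blocks. Hence, for some $\ell_0$ and all $\ell\ge\ell_0$,
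$$
\sum_{t=0}^{\ell-1}|f(t)|^2\ge c\,\ell\sum_{\omega,i}|f_{\omega,i}|^2 .
$$
Since $|s|\le H$ and $H\ge\ell$, the Cauchy–Schwarz inequality gives
$$
|f(s)|^2\le|\Omega|(D+1)(H/\ell)^{2D}\sum_{\omega,i}|f_{\omega,i}|^2 .
$$
The two inequalities together prove the lemma. ∎
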